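\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dpw}{\mathscr{D}'_{pw\mathscr{C}^{\infty}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the criteria for partial impulse observability\\ of linear descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaiswal, Berger, and Tomar (Systems \& Control Letters 168, 105352, 2022) characterized partial impulse observability of linear time-invariant descriptor systems, with piecewise-smooth distributional solutions, by a rank test and by an inclusion involving a Wong sequence. Their proof passes through the Kronecker canonical form, explicit solution formulas, and a series of block eliminations. This note proves the full theorem, for arbitrary rectangular pencils, without any of these tools. It suffices to compare the coefficients of the Dirac impulses at a single instant.
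\end{abstract}

\begin{keyword}
Linear descriptor systems, Partial impulse observability, Piecewise-smooth distributions, Wong sequences
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}

\noindent Let $E,A\in\R^{m\times n}$, $C\in\R^{p\times n}$, and $L\in\R^{r\times n}$ be arbitrary matrices. They define the descriptor system
\begin{subequations}\label{sys}
\begin{align}
E\dot x(t)&=Ax(t),\\
y(t)&=Cx(t),\\
z(t)&=Lx(t),
\end{align}
\end{subequations}
with semistate $x$, measured output $y$, and an output $z$ that is to be estimated. The pencil $\lambda E-A$ need not be regular, or even square.

In his work on functional observers, Darouach \cite{darouach} called \eqref{sys} partially impulse observable if $z$ is free of impulses whenever $y$ is. He proposed the test
\begin{equation}\label{dar}
\rank\begin{bmatrix}E&A\\0&E\\0&C\\0&L\end{bmatrix}
=\rank\begin{bmatrix}E&A\\0&E\\0&C\end{bmatrix}.
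\end{equation}
Jaiswal, Berger, and Tomar \cite{jbt} showed that \eqref{dar} is not sufficient, and they found the correct criteria. We adopt their setting, which uses the space $\Dpw$ of piecewise-smooth distributions \cite{trenn} and the behavior
\[
\sB:=\bigl\{(x,y,z)\in(\Dpw)^{n+p+r}\ \big|\ \text{\eqref{sys} holds on }[0,\infty)\bigr\}
\]
from \cite{brt}. No equation is imposed on $(-\infty,0)$, so inconsistent initial values are allowed. The impulsive part of $x$ at time $t$ is written $x[t]$.

\begin{definition}\cite[Def.~2]{jbt}\label{def:pio}
The triplet $(E,A,C)$ is \emph{partially impulse observable with respect to $L$} if every $(x,y,z)\in\sB$ with $y[t]=0$ for all $t\ge0$ also has $z[t]=0$ for all $t\ge0$.
\end{definition}

The main theorem of Jaiswal et al.\ \cite[Thm.~3]{jbt} is restated as Theorem~\ref{main} below. (All references to the text of \cite{jbt} are to its arXiv version.) Their proof, the only one known to us, has four stages. The pencil is brought to Kronecker canonical form and the four types of blocks are solved. Definition~\ref{def:pio} is then converted into a kernel inclusion in Kronecker coordinates. The rank test is reduced to this inclusion by block eliminations. Finally, the rank test is compared with a Wong sequence. We replace the first three stages by one identity, equation \eqref{key}, and one explicit trajectory, equation \eqref{traj}. The idea of the last stage is kept, and it is reproved in Lemma~\ref{lem:alg}.

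The earlier work closest in method is that of Yan \cite{yan}, who treats regular pencils and $L=I_n$ without canonical forms. By comparing polynomial parts of Laplace transforms, Yan obtains the chain equations \eqref{chain}, up to signs, and the associated block matrix. More generally, describing impulses by a subspace recursion is a classical idea in singular control, see Hautus and Silverman \cite{hs}. In \cite{yan}, regularity makes the transforms rational and bounds the order of the impulses. For a general pencil, a solution need not have a Laplace transform, and it may carry impulses of any order at infinitely many instants. The observation of this note is that the comparison can be made locally in time, where these difficulties do not arise.

Section~\ref{prelim} recalls the jump rule for distributions and the Wong sequence. The proof is given in Section~\ref{mainresult}. Two examples follow in Section~\ref{examples}, and Section~\ref{conc} sums up.

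Throughout, $\im M$ and $\ker M$ are the image and kernel of a matrix $M$, and $M^{-1}(S)$ is the pre-image of a subspace $S$. Blank blocks of a matrix are zero, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. We write $\one_J$ for the indicator function of an interval $J$ and $\delta_t^{(j)}$ for the $j$th derivative of the Dirac distribution at $t$.

\section{Preliminaries}\label{prelim}

A function is piecewise smooth if $\R$ has a locally finite partition into intervals, on each of which the function agrees with a $\mathscr{C}^\infty$ function defined on $\R$. By definition \cite{trenn}, the elements of $(\Dpw)^n$ are the distributions
\[
x=f+\sum_{t\in\R}x[t],
\]
where $f:\R\to\R^n$ is piecewise smooth, each $x[t]$ is a finite linear combination of the $\delta_t^{(j)}$ with coefficients in $\R^n$, and $x[t]=0$ outside a locally finite set of times. The coefficients and the one-sided limits $x(t\pm):=f(t\pm)$ are uniquely determined by $x$. The restriction of $x$ to $[0,\infty)$ is $\one_{[0,\infty)}f+\sum_{t\ge0}x[t]$, and an equation \emph{holds on $[0,\infty)$} if its two sides have the same restriction.

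By integration by parts, the distributional derivative of $f$ is its piecewise derivative plus $\sum_t(f(t+)-f(t-))\delta_t$. This gives the \emph{jump rule}:
\begin{equation}\label{jump}
x(t+)-x(t-)=v_0,\quad x[t]=\sum_{j=1}^{k}v_j\delta_t^{(j-1)}
\qquad\Longrightarrow\qquad
\dot x[t]=\sum_{j=0}^{k}v_j\delta_t^{(j)}.
\end{equation}
Zero coefficients are allowed, so for every $x$ and $t$ the premise holds for some $k\ge1$ and $v_0,\dots,v_k\in\R^n$.

Next, put
\[
\bar E=\begin{bmatrix}E\\0\end{bmatrix},\qquad
\bar A=\begin{bmatrix}A\\C\end{bmatrix},
\]
both of size $(m+p)\times n$.

\begin{definition}\cite{wong,bt}
The (second) \emph{Wong sequence} of $(\bar E,\bar A)$ and its limit are
\begin{equation}\label{wong}
\cW^0:=\{0\},\qquad \cW^{k+1}:=\bar E^{-1}(\bar A\cW^k),\qquad \cW^*:=\bigcup_{k\ge0}\cW^k.
\end{equation}
\end{definition}

By induction, $\cW^k\subseteq\cW^{k+1}$. The sequence is constant as soon as two consecutive terms agree, and its dimension can increase at most $n$ times. Hence
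\begin{equation}\label{stat}
\cW^k\subseteq\cW^*\ \text{ for all }k,\qquad \cW^k=\cW^*\ \text{ for all }k\ge n.
\end{equation}

\begin{remark}
In \cite[Def.~3]{jbt} the two matrices of the recursion are interchanged by a misprint. The standard recursion \eqref{wong} is the one used in the proof of \cite[Thm.~3]{jbt}.
\end{remark}

\section{Main result}\label{mainresult}

We translate each condition of the theorem into a statement about the same linear equations. For $k\ge1$, call a tuple $(v_0,\dots,v_k)$ of vectors in $\R^n$ a \emph{$k$-chain} if
\begin{equation}\label{chain}
\bar Ev_{j-1}=\bar Av_j\quad(j=1,\dots,k),\qquad \bar Ev_k=0,
\end{equation}
and consider the property
\[
(P_k):\qquad\text{every $k$-chain satisfies } Lv_1=\dots=Lv_k=0.
\]

\begin{lemma}\label{lem:dyn}
The triplet $(E,A,C)$ is partially impulse observable with respect to $L$ if, and only if, $(P_k)$ holds for all $k\ge1$.
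\end{lemma}

\begin{proof}
For any $x\in(\Dpw)^n$ and $t\in\R$, with $v_0,\dots,v_k$ as in \eqref{jump}, we have
\begin{equation}\label{key}
\begin{bmatrix}(E\dot x-Ax)[t]\\-Cx[t]\end{bmatrix}
=(\bar E\dot x-\bar Ax)[t]
=\sum_{j=1}^{k}(\bar Ev_{j-1}-\bar Av_j)\,\delta_t^{(j-1)}+\bar Ev_k\,\delta_t^{(k)}.
\end{equation}

$(\Leftarrow)$: Suppose that $(x,y,z)\in\sB$, $t\ge0$, and $y[t]=0$. Then the left side of \eqref{key} is zero, so $(v_0,\dots,v_k)$ is a $k$-chain. By $(P_k)$, we get $z[t]=\sum_{j=1}^kLv_j\delta_t^{(j-1)}=0$.

$(\Rightarrow)$: Given a $k$-chain $(v_0,\dots,v_k)$, put
\begin{equation}\label{traj}
x:=-v_0\one_{(-\infty,0)}+\sum_{j=1}^{k}v_j\delta_0^{(j-1)}.
\end{equation}
The jump of $x$ at $0$ is $v_0$, so $(\bar E\dot x-\bar Ax)[0]=0$ by \eqref{key}. Since $x$ vanishes on $(0,\infty)$, it follows that $\bar E\dot x=\bar Ax$ holds on $[0,\infty)$. This means that $(x,0,Lx)\in\sB$. Partial impulse observability gives $Lx[0]=0$, that is, $Lv_1=\dots=Lv_k=0$. \hfill$\Box$
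\end{proof}

The rank test of \cite{jbt} uses $\bar E_1=\begin{bmatrix}\bar E\\0\end{bmatrix}$, $\bar A_1=\begin{bmatrix}\bar A\\L\end{bmatrix}$, and the matrices
\[
\cF_l:=\begin{bmatrix}\bar E&\bar A&&\\&\ddots&\ddots&\\&&\bar E&\bar A\\&&&\bar E\end{bmatrix},\qquad
\cF_{l,L}:=\begin{bmatrix}\bar E_1&\bar A_1&&\\&\ddots&\ddots&\\&&\bar E_1&\bar A_1\\&&&\bar E_1\end{bmatrix},
\]
each with $l$ block rows and $l$ block columns.

\begin{lemma}\label{lem:alg}
For every $k\ge1$, property $(P_k)$ is equivalent to each of the conditions
\begin{gather}
\rank\cF_{k+1}=\rank\cF_{k+1,L},\label{rk}\\
\cW^k\cap\bar A^{-1}(\im\bar E)\subseteq\ker L.\label{incl}
\end{gather}
\end{lemma}

\begin{proof}
The column with blocks $v_0,-v_1,\dots,(-1)^kv_k$ lies in $\ker\cF_{k+1}$ exactly when $(v_0,\dots,v_k)$ is a $k$-chain. It lies in $\ker\cF_{k+1,L}$ exactly when, in addition, $Lv_1=\dots=Lv_k=0$. Thus $\ker\cF_{k+1,L}\subseteq\ker\cF_{k+1}$, and $(P_k)$ says that these kernels are equal. By the rank--nullity theorem, this is \eqref{rk}.

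Unwinding \eqref{wong}, we have $v_1\in\cW^k$ exactly when there are $v_2,\dots,v_k$ with $\bar Ev_{j-1}=\bar Av_j$ for $2\le j\le k$ and $\bar Ev_k=0$. Also, $v_1\in\bar A^{-1}(\im\bar E)$ exactly when there is $v_0$ with $\bar Ev_0=\bar Av_1$. So \eqref{incl} says that $Lv_1=0$ for every $k$-chain, which follows from $(P_k)$. Conversely, if $(v_0,\dots,v_k)$ is a $k$-chain, then so is its shift $(v_1,\dots,v_k,0)$. Applying \eqref{incl} to the chain and its successive shifts gives $Lv_1=\dots=Lv_k=0$. \hfill$\Box$
\end{proof}

The theorem of Jaiswal, Berger, and Tomar now follows.

\begin{theorem}\label{main}
For all $E,A\in\R^{m\times n}$, $C\in\R^{p\times n}$, and $L\in\R^{r\times n}$, these four conditions are equivalent:
\begin{enumerate}
\item[(a)] $(E,A,C)$ is partially impulse observable with respect to $L$;
\item[(b)] $\rank\cF_l=\rank\cF_{l,L}$ for all $l\ge n+1$;
\item[(c)] $\rank\cF_{n+1}=\rank\cF_{n+1,L}$;
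\item[(d)] $\cW^*\cap\bar A^{-1}(\im\bar E)\subseteq\ker L$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:dyn} and~\ref{lem:alg}, conditions (a), (b), and (c) say that \eqref{incl} holds for all $k\ge1$, for all $k\ge n$, and for $k=n$, respectively. By \eqref{stat}, each of these is equivalent to (d). \hfill$\Box$
\end{proof}

\begin{remark}\label{rem:order}
The proof of Lemma~\ref{lem:dyn} works for each $k$ separately. Hence \eqref{rk} holds if, and only if, the implication in Definition~\ref{def:pio} holds for those solutions whose impulsive parts $x[t]$, $t\ge0$, involve only $\delta_t,\dots,\delta_t^{(k-1)}$. Up to zero rows and the order of the rows, \eqref{dar} is the case $k=1$. So Darouach's test decides the question for the solutions that contain no derivatives of Dirac impulses. For regular pencils and $L=I_n$, this interpretation of the number of blocks is due to Yan \cite[Thm.~2.3]{yan}.
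\end{remark}

\begin{remark}\label{rem:blocks}
If $s\ge1$ and $\cW^{s+1}=\cW^s$, then $\cW^s=\cW^*$, and by Lemma~\ref{lem:alg} the number $n+1$ in (c) may be replaced by $s+1$. It is stated in \cite[Rem.~6]{jbt} that $s$ blocks suffice. Example~\ref{ex:sharp} shows that this is one too few in general. The theorem itself is not affected.
\end{remark}

\section{Illustrative examples}\label{examples}

\begin{example}
The counterexample to the test \eqref{dar} in \cite[Sec.~3]{jbt} is
\[
E=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A=I_3,\qquad C=e_3^\top,\qquad L=e_2^\top.
\]
Every $1$-chain has $v_1\in\ker E=\spn\{e_1\}\subseteq\ker L$, so \eqref{dar} holds. However, $(e_3,e_2,e_1)$ is a $2$-chain with $Le_2=1$, so $(P_2)$ fails. The trajectory \eqref{traj} is $x=-e_3\one_{(-\infty,0)}+e_2\delta_0+e_1\delta_0^{(1)}$. On $[0,\infty)$ it gives $y=0$ and $z=\delta_0$.
\end{example}

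\begin{example}\label{ex:sharp}
For $n\ge2$, take the string of integrators $\dot x_i=x_{i+1}$, $1\le i<n$, with
\[
E=\begin{bmatrix}I_{n-1}&0\end{bmatrix},\qquad A=\begin{bmatrix}0&I_{n-1}\end{bmatrix},\qquad C=0,\qquad L=e_1^\top.
\]
The solution $x_i=\delta_0^{(i-1)}$ has $y=0$ and $z=\delta_0$, so the system is not partially impulse observable with respect to $L$. Here $\bar A^{-1}(\im\bar E)=\R^n$ and $\cW^k=\spn\{e_{n-k+1},\dots,e_n\}$ for $1\le k\le n$. Thus \eqref{incl} holds for $k<n$ and fails for $k=n$. By Lemma~\ref{lem:alg}, the ranks of $\cF_l$ and $\cF_{l,L}$ agree for $2\le l\le n$ and differ for $l=n+1$. Hence $n+1$ cannot be replaced by $n$ in Theorem~\ref{main}(c), although the Wong sequence is stationary from $s=n$ on.
\end{example}

\section{Conclusion}\label{conc}

At each instant $t\ge0$ where $y$ has no impulse, the jump and the impulse coefficients of $x$ form a chain, and every chain arises in this way. The rank test and the Wong sequence are two descriptions of these chains. This proves the criteria of \cite{jbt} for arbitrary pencils from the jump rule and elementary linear algebra.

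\end{document}
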